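\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hv}{\hat v}
\newcommand{\bv}{\bar v}
\newcommand{\hbv}{\hat{\bar v}}
\newcommand{\bC}{\bar C}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[MLEnKF for spatially extended observations]{Multilevel ensemble Kalman filtering for spatially extended models and observations}
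\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The complexity theorem of Chernov, Hoel, Law, Nobile and Tempone for the multilevel ensemble Kalman filter (MLEnKF) requires fewer observations than there are unknowns on the coarsest level. We construct an MLEnKF for any number of observations, including a whole field observed in white noise. Provided that observing a discretized field is no more expensive than simulating it, the filter reaches accuracy $\eps$ at the cost of a single multilevel Monte Carlo expectation, with constants independent of the number of observations. No logarithmic factor is lost, and the cost cannot be improved under the hypotheses. In a concrete example the operation count falls from $\eps^{-6}$ to $\eps^{-2}|\log\eps|^2$.
\end{abstract}

\maketitle

\section{Introduction}

A filter estimates the current state of a dynamical system from the noisy measurements received so far. For linear Gaussian models the Kalman recursion \cite{Kalman} does this exactly. The ensemble Kalman filter (EnKF) \cite{Evensen,Burgers} replaces the covariance in that recursion by a sample covariance, and can therefore be run for large and nonlinear models. As the ensemble grows it converges to a mean-field limit \cite{MCB,LMT,LTT}, which is the Kalman filter in the linear Gaussian case. When the state is a spatial field, accuracy requires both a large ensemble and a fine mesh, and the two costs multiply.

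Multilevel Monte Carlo (MLMC) \cite{Heinrich,Giles} avoids this product by taking most samples on coarse meshes. Hoel, Law and Tempone \cite{HLT} built it into the EnKF, and Chernov, Hoel, Law, Nobile and Tempone \cite{CHLNT} extended the resulting MLEnKF to Hilbert spaces. Suppose that a solver with mesh size $h$ in dimension $d$ has strong error $h^{\beta/2}$ and cost $h^{-d\gamma}$. The main theorem of \cite{CHLNT} bounds the error after $n$ updates by $|\log\eps|^n\eps$, at a cost of order $\eps^{-2}$, $\eps^{-2}|\log\eps|^3$ or $\eps^{-2d\gamma/\beta}$ according as $\beta>d\gamma$, $\beta=d\gamma$ or $\beta<d\gamma$. It assumes that the number $m$ of observations per step is much smaller than the dimension $N_0$ of the coarsest level, and the authors remark that a different algorithm is needed for $m\ge N_0$. Indeed, with $M_\ell$ particles of dimension $N_\ell$ on levels $\ell\le L$, their update takes
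\begin{equation}\label{eq:oldcount}
O\Big(m\sum_{\ell=0}^LM_\ell N_\ell+m^2N_L\Big)
\end{equation}
operations. If the field is imaged at the finest resolution, then $m$ is of order $N_L$. For the rates $\beta=d=\gamma=1$ of the example in \cite{CHLNT}, the count \eqref{eq:oldcount} is then $\eps^{-6}$, and the gain alone has $\eps^{-4}$ entries.

To our knowledge, later work has not lifted this restriction. The spatio-temporal version \cite{CHLNT2} has the same count \eqref{eq:oldcount}. Bouillon, Ingelaere and Samaey \cite{BIS} treat a broad family of ensemble Kalman methods with locally Lipschitz models, in fixed finite dimension, and their error also contains $|\log\eps|^n$. The estimators of Hoel, Shaimerdenova and Tempone \cite{HST1,HST2} avoid that factor, for finite-dimensional states and observations and under further regularity hypotheses. The infinite-dimensional results of \cite{KM,Kasanicky} concern convergence of single-level filters.

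We give a sequential multilevel filter for every $1\le m\le\infty$. Its error is $O(\eps)$, and its cost per step is of order
\[
\eps^{-2},\qquad \eps^{-2}|\log\eps|^2,\qquad\text{or}\qquad \eps^{-2d\gamma/\beta}
\]
in the same three cases (Theorem~\ref{thm:main}). The condition $m\ll N_0$ is replaced by the requirement that the observation operator and its noise can be simulated on a given level at no greater cost than the model. This covers the setting of \cite{CHLNT}, as well as full, blurred and partly masked images. The factor $|\log\eps|^n$ is absent, one further logarithm is saved in the critical case, and the model need only be locally Lipschitz. The theorem concerns a modified algorithm and says nothing new about the one in \cite{CHLNT}. As there, the target is the mean-field EnKF and the error constant depends on $n$.

The construction has three parts. First, level $j$ uses its own covariance, which is only as accurate as that level and is computed from a separate, smaller multilevel ensemble. This makes the particles conditionally independent. Taking the gain from another ensemble goes back to \cite{HM}. For McKean--Vlasov equations, level-dependent mean fields are due to Ricketson \cite{Ricketson}, and conditionally independent iterations are used in \cite{STT,HKN}. Second, the covariance is estimated with a different sample size in each block, an idea from sparse tensor, multi-index and wavelet estimators \cite{BSZ,CS,HNT,HHKS}. Sparse tensor estimators generally lose logarithmic factors, which D\"olz \cite{Dolz} avoids for kernels that are Gevrey smooth off the diagonal. We avoid them with no smoothness beyond the strong convergence rate, by storing some blocks densely and the others in low-rank form. Third, the gain is never formed. Each particle takes three steps of a two-grid iteration of the kind used for integral equations of the second kind \cite{Atkinson}.

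Section~\ref{sec:kalman} describes the problem and the filter, and counts the operations. Section~\ref{sec:theory} contains the main theorem, its proof and matching lower bounds. Section~\ref{sec:example} works out a nonlinear example, and Section~\ref{sec:conclusion} concludes.

\section{Kalman filtering}\label{sec:kalman}

\subsection{General set-up}

Let $\cH$ be a real separable Hilbert space with norm $\|\cdot\|$ and orthonormal basis $\{\phi_k\}_{k\ge1}$. Let $V$ be a separable Hilbert space continuously embedded in $\cH$; the choice $V=\cH$ is allowed. We write $\|X\|_p$ for the $L^p(\Omega)$ norm of a random element of a Hilbert space, and $\|X\|_{p,V}$ when the norm of $V$ is meant. The signal is
\[
u_n=\Psi(u_{n-1},\omega_n),\qquad n\ge1,
\]
where the $\omega_n$ are i.i.d.\ and independent of $u_0$. Fix increasing integers $N_\ell\eqsim\kappa^\ell$, with $\kappa>1$. Let $P_\ell$ be the orthogonal projection onto $\cH_\ell=\operatorname{span}\{\phi_k:k\le N_\ell\}$, and put $P_{-1}=0$ and $\Pi_\ell=P_\ell-P_{\ell-1}$. The level $\ell$ solver is a map $\Psi^\ell(\cdot,\omega):\cH\to\cH_\ell$. All maps are jointly measurable.

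\begin{assumption}\label{ass:model}
There are $q\ge1$ and, for each $p\ge2$, a constant $c_p$ such that for all $\ell\ge0$:
\begin{itemize}
\item[(i)] $\|\Psi^\ell(u)-\Psi^\ell(v)\|_p\le c_p(1+\|u\|+\|v\|)^q\|u-v\|$ for deterministic $u,v\in\cH$;
\item[(ii)] $\|\Psi(u)\|_{p,V}\le c_p(1+\|u\|_V)^q$ for deterministic $u\in V$, and $\|u_0\|_{p,V}\le c_p$.
\end{itemize}
\end{assumption}

The observations are $y_n=Hu_n+\zeta_n$, where $H:\cH\to\cY$ is bounded and $\cY$ is a separable Hilbert space of dimension $m\le\infty$. The noise $\zeta_n$ is white: its coordinates in a fixed orthonormal basis $\{e_k\}$ of $\cY$ are independent standard normal variables. A noise covariance $\Gamma$ is absorbed by replacing $H$ and $y_n$ with $\Gamma^{-1/2}H$ and $\Gamma^{-1/2}y_n$, which does not change the EnKF. We set
\[
A=H^*H,\qquad A_\ell=P_\ell AP_\ell .
\]
For $m=\infty$ the data do not lie in $\cY$. The following hypothesis covers both fixed and random data.

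\begin{assumption}\label{ass:data}
The data have the form $y_n=g_n+\theta\zeta_n$, with $\theta\in\{0,1\}$. Here $g_n$ is a random element of $\cY$ with $\|H^*g_n\|_p<\infty$ for all $p$, and $\zeta_n$ is a white noise independent of $(g_k,\zeta_k)_{k<n}$.
\end{assumption}

A fixed data sequence, as in \cite{CHLNT}, corresponds to $\theta=0$ and deterministic $g_n$. Data generated by the model correspond to $\theta=1$ and $g_n=Hu_n$. In that case $\|H^*g_n\|_p\le\|H\|^2\|u_n\|_p$, whatever the value of $m$. From now on ``the data up to time $n$'' means $(g_k,\zeta_k)_{k\le n}$, and $\cF_0$ is the $\sigma$-algebra generated by all the data. The norms $\|\cdot\|_p$ average over the data as well as over the simulation.

\subsection{Some details on Hilbert--Schmidt operators and white noise}

We write $\|T\|$ for the operator norm and $|T|_\HS$ for the Hilbert--Schmidt norm. For a random operator, $\|T\|_p$ is the $L^p$ norm of $|T|_\HS$. The operator $x\otimes z$ maps $w$ to $\langle z,w\rangle x$, and $|x\otimes z|_\HS=\|x\|\|z\|$.

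If $C$ is bounded and positive semi-definite on $\cH$, then multiplication shows that
\begin{equation}\label{eq:resolvent}
(I+CA)^{-1}=I-CH^*(I+HCH^*)^{-1}H,\qquad\text{so}\qquad \|(I+CA)^{-1}\|\le1+\|H\|^2\|C\|.
\end{equation}
Let $C=C_+-C_-$ be the decomposition of a self-adjoint Hilbert--Schmidt operator into its positive and negative parts. For positive semi-definite Hilbert--Schmidt $\bC$,
\begin{equation}\label{eq:pospart}
|C-\bC|_\HS^2=|C_+-\bC|_\HS^2+|C_-|_\HS^2+2\langle C_-,\bC\rangle_\HS\ge|C_+-\bC|_\HS^2 .
\end{equation}
If $\eta$ is a white noise with coordinates $\eta^k$, and $T$ is a Hilbert--Schmidt operator on $\cY$ independent of $\eta$, then $T\eta$ denotes $\sum_k\eta^kTe_k$. Lemma~\ref{lem:white} shows that the series converges. The data and their perturbations occur only in expressions of this kind.

\subsection{EnKF}

Given a prediction $v$, a covariance $C\ge0$ and perturbed data $\tilde y=y+\eta$, with $\eta$ a fresh white noise, the EnKF update is
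\begin{equation}\label{eq:enkf}
\hv=v+K(\tilde y-Hv),\qquad K=CH^*(I+HCH^*)^{-1}.
\end{equation}
By \eqref{eq:resolvent}, $\hv=(I+CA)^{-1}(v+CH^*\tilde y)$. In other words, $\hv$ is the unique solution $x$ of
\begin{equation}\label{eq:implicit}
v-x+CH^*(\tilde y-Hx)=0 .
\end{equation}
This equation involves no inversion in the observation space. We shall solve it only to the accuracy of the level on which the particle lives.

\subsection{Multilevel EnKF}\label{sec:ml}

The filter has two parameters $b>0$ and $\gamma\ge1$, which Assumption~\ref{ass:rates} will tie to the solver. Put
\[
\delta_\ell=\kappa^{-b\ell/2},\qquad Z_\ell=\sum_{j=0}^\ell\kappa^{(\gamma-b)j/2},\qquad W_\ell=\kappa^{b\ell}Z_\ell^2,\qquad
\tau_k=\min\{1,(1+k)^2\kappa^{-bk}\}.
\]
For $0\le k\le j\le\ell$, define the sample sizes
\begin{equation}\label{eq:M}
M_{\ell j}=\Big\lceil\kappa^{b(\ell-j)}\min\big\{(1+\ell-j)^2,\;Z_\ell\,\kappa^{(b-\gamma)j/2}\big\}\Big\rceil,\qquad
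M_{\ell jk}=\lceil\tau_kM_{\ell j}\rceil\le M_{\ell j}.
\end{equation}
The second entry of the minimum is the usual MLMC allocation. The first entry keeps the sample sizes on the finest levels bounded.

A \emph{noise} is a sequence $\xi=(u_0,(\omega_n,\eta_n)_{n\ge1})$ with independent entries, where $u_0$ and $\omega_n$ have the same laws as for the signal and $\eta_n$ is a white noise on $\cY$. We write $\tilde y_n=y_n+\eta_n$. Suppose that self-adjoint operators $C_n^j=P_jC_n^jP_j$ are given, and set
\begin{equation}\label{eq:Q}
D_n^j=\big(C_n^{\lfloor j/3\rfloor}\big)_+,\qquad Q_n^j=(I+D_n^jA)^{-1}.
\end{equation}
The \emph{level $j$ particle} driven by $\xi$ starts from $\hv_0^j(\xi)=P_ju_0$. Its prediction and update are
\begin{equation}\label{eq:particle}
v_n^j(\xi)=\Psi^j(\hv_{n-1}^j(\xi),\omega_n),\qquad \hv_n^j(\xi)=x^{(3)},
\end{equation}
where $x^{(0)}=v_n^j(\xi)$ and
\begin{equation}\label{eq:iteration}
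x^{(t+1)}=x^{(t)}+Q_n^j\Big[v_n^j(\xi)-x^{(t)}+C_n^jH^*(\tilde y_n-Hx^{(t)})\Big],\qquad t=0,1,2.
\end{equation}
We put $v_n^{-1}=0$. The operator $C_n^j$ may be indefinite, since it is never inverted.

The ensemble is divided into \emph{stages} $\ell=0,\dots,L$. For each $j\le\ell$, stage $\ell$ holds $2M_{\ell j}$ pairs of particles on levels $j$ and $j-1$. Both members of the $i$th pair are driven by the noise $\xi_{\ell ji}$. All these noises are independent of each other and of the data.

It remains to define the covariances. Set $C_n^0=0$. The operator $C_n^{\ell+1}$ is computed from the predictions of stage $\ell$, as follows. For $j\le\ell$ and $i\le M_{\ell j}$, let
\begin{gather*}
w_{ji}=\frac{v_n^j(\xi_{\ell,j,2i-1})-v_n^j(\xi_{\ell,j,2i})}{\sqrt2},\qquad
w'_{ji}=\frac{v_n^{j-1}(\xi_{\ell,j,2i-1})-v_n^{j-1}(\xi_{\ell,j,2i})}{\sqrt2},\\
X_{ji}=w_{ji}-w'_{ji},\qquad Y_{ji}=w_{ji}+w'_{ji},
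\end{gather*}
and define
\begin{equation}\label{eq:cov}
U=\sum_{j=0}^\ell\sum_{k=0}^j\frac1{M_{\ell jk}}\sum_{i=1}^{M_{\ell jk}}X_{ji}\otimes\Pi_kY_{ji},\qquad C_n^{\ell+1}=\tfrac12(U+U^*).
\end{equation}

One assimilation step consists of predicting all particles, computing $C_n^1,\dots,C_n^L$, and updating all particles. Nothing from earlier steps is recomputed. The output is the signed empirical measure of the last stage,
\begin{equation}\label{eq:output}
\hat\mu_n^{\rm ML}(\varphi)=\sum_{j=0}^L\frac1{2M_{Lj}}\sum_{i=1}^{2M_{Lj}}\Big(\varphi\big(\hv_n^j(\xi_{Lji})\big)-\varphi\big(\hv_n^{j-1}(\xi_{Lji})\big)\Big),
\end{equation}
where the second term is omitted for $j=0$. The stages do not depend on $L$, so in the analysis we regard them as defined for all $\ell\ge0$.

Cost is measured in arithmetic operations. As usual, the eigendecomposition of a symmetric matrix of order $N$ is charged $O(N^3)$.

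\begin{lemma}[Sample sizes]\label{lem:M}
For $0\le j\le\ell$ and $a=\ell-j$, we have $\kappa^{ba}\le M_{\ell j}\le2(1+a)^2\kappa^{ba}$. Moreover,
\begin{equation}\label{eq:Mbounds}
\sum_{j=0}^\ell\frac{\delta_j^2}{M_{\ell j}}\le3\delta_\ell^2,\qquad
\sum_{j=0}^\ell\sum_{k=0}^j\frac{\delta_j^2\delta_k^2}{M_{\ell jk}}\lesssim\delta_\ell^2,\qquad
\kappa^{\gamma\ell}\le\sum_{j=0}^\ell M_{\ell j}\kappa^{\gamma j}\le2W_\ell .
\end{equation}
\end{lemma}

\begin{proof}
The minimum in \eqref{eq:M} is at least $1$, so the ceiling at most doubles its argument. This gives the first claim. Next,
\[
\frac{\delta_j^2}{M_{\ell j}}\le\delta_\ell^2\Big((1+\ell-j)^{-2}+\frac{\kappa^{(\gamma-b)j/2}}{Z_\ell}\Big),
\]
and the bracket sums to less than $3$. The second bound follows from the first, because $\sum_k\delta_k^2/\tau_k\le\sum_k(\delta_k^2+(1+k)^{-2})<\infty$. The last follows from $M_{\ell\ell}\ge1$ and $M_{\ell j}\kappa^{\gamma j}\le2\kappa^{b\ell}Z_\ell\kappa^{(\gamma-b)j/2}$.
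\end{proof}

\begin{proposition}[Cost of the covariance]\label{prop:covcost}
Given the predictions of stage $\ell$, one can compute in $O(W_\ell)$ operations a representation of $C_n^{\ell+1}$ that occupies $O(N_\ell)$ numbers and can be applied to a vector in $O(N_\ell)$ operations.
\end{proposition}

\begin{proof}
Let $\lambda=b/(1+b)<1$, so that $b(1-\lambda)=\lambda$. Fix $j$ and write $a=\ell-j$. We split the $j$th summand of $U$ at $k=\lambda a$.

The terms with $k\le\lambda a$ are stored as one dense matrix, with $N_j$ rows and $O(\kappa^{\lambda a})$ columns. The remaining terms are stored as the list of factors in
\[
\sum_{i=1}^{R_j}X_{ji}\otimes\Big(\sum_{\lambda a<k\le j}\frac{\mathbf 1_{\{i\le M_{\ell jk}\}}}{M_{\ell jk}}\,\Pi_kY_{ji}\Big),\qquad R_j=\max_{\lambda a<k\le j}M_{\ell jk},
\]
with $R_j=0$ if there are none. For $k=\lambda a+s$ with $s>0$, we have $1+k\le(1+a)(1+s)$, and hence $\tau_k\lesssim(1+a)^2\kappa^{-b\lambda a}$. By Lemma~\ref{lem:M},
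\[
R_j\lesssim1+(1+a)^4\kappa^{ba-b\lambda a}\lesssim(1+a)^4\kappa^{\lambda a}.
\]
The storage, and the cost of applying $U$ or $U^*$, are therefore bounded by a multiple of
\[
\sum_{a=0}^\ell\kappa^{\ell-a}(1+a)^4\kappa^{\lambda a}\lesssim N_\ell .
\]

All the vectors $X_{ji}$ and $Y_{ji}$, and the factors above, are computed in $O(\sum_jM_{\ell j}N_j)=O(W_\ell)$ operations. It remains to assemble the dense blocks. If $k\le\min\{j,\lambda a\}$, then $\tau_kM_{\ell j}\ge\kappa^{b(a-k)}\ge\kappa^k$, so
\[
N_k\lesssim M_{\ell jk}\le2(1+k)^2\kappa^{-bk}M_{\ell j}.
\]
The block $(j,k)$ is the product of an $N_j\times M_{\ell jk}$ matrix and a matrix with at most $N_k$ columns. It splits into $O(N_jM_{\ell jk}/N_k^2)$ products of square matrices of order $N_k$. Each costs $O(N_k^{2+\sigma})$, where $\sigma=1$ for classical multiplication and $\sigma=\log_27-2<1$ for Strassen's algorithm \cite{Strassen}. The total is at most a multiple of
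\begin{equation}\label{eq:assembly}
\sum_{j=0}^\ell M_{\ell j}N_j\sum_{k\le\lambda(\ell-j)}(1+k)^2\kappa^{(\sigma-b)k}.
\end{equation}
If $b>1$, take $\sigma=1$, and if $b=1$, take Strassen's value. In both cases the inner sum is bounded, and \eqref{eq:assembly} is $O(W_\ell)$. If $b<1$, take $\sigma=1$. The inner sum is then $O((1+a)^2\kappa^{(1-b)\lambda a})$, and \eqref{eq:assembly} is at most a multiple of
\[
\kappa^\ell\sum_{a\ge0}(1+a)^4\kappa^{-(1-b)(1-\lambda)a}\lesssim\kappa^\ell\lesssim W_\ell .\qedhere
\]
\end{proof}

\begin{proposition}[Cost of the update]\label{prop:updcost}
The iterates \eqref{eq:iteration} lie in $\cH_j$. Suppose that $A_i$ can be applied in $O(N_i^\gamma)$ operations for $i\le j$. After a set-up of cost $O(N_j^\gamma)$, shared by all level $j$ particles at time $n$, each update costs $O(N_j^\gamma)$ once $P_jH^*\tilde y_n$ is given.
\end{proposition}

\begin{proof}
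Let $k=\lfloor j/3\rfloor$, $D=D_n^j$ and $F=(I+DA_k)^{-1}D$. Since $D=P_kDP_k$, we have $F=P_kFP_k$ and $(I+DA)F=D$. Hence $Q_n^j=I-FA$. For $x\in\cH_j$, this gives
\[
Q_n^jx=x-FP_kA_jx,\qquad C_n^jH^*(\tilde y_n-Hx)=C_n^j(P_jH^*\tilde y_n-A_jx),
\]
and both vectors lie in $\cH_j$. One iteration thus needs two products with $A_j$, one with $C_n^j$, and one with the $N_k\times N_k$ matrix $F$. By Proposition~\ref{prop:covcost} and $N_k^3\lesssim N_j$, this costs $O(N_j^\gamma)$. For the set-up, form $C_n^k$ and $A_k$ column by column in $O(N_k^{1+\gamma})$ operations, and then $D$ and $F$ in $O(N_k^3)$ operations. Both amounts are $O(N_j^\gamma)$.
\end{proof}

\subsection{Nonlinear Kalman filtering}

Fix one more noise $\xi$, independent of the data and of all the $\xi_{\ell ji}$. From now on, $v_n^j$ and $\hv_n^j$ without an argument are the particles driven by this noise. They use the covariances \eqref{eq:cov} but do not contribute to them. The mean-field EnKF is driven by the same noise. It starts from $\hbv_0=u_0$, and
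\begin{equation}\label{eq:mf}
\bv_n=\Psi(\hbv_{n-1},\omega_n),\qquad \bC_n=\Cov[\bv_n\mid\cF_0],\qquad
\hbv_n=\bv_n+\bC_nH^*(\tilde y_n-H\hbv_n).
\end{equation}
The last equation is \eqref{eq:enkf} in the form \eqref{eq:implicit}. The quantity to be approximated is
\[
\hat{\bar\mu}_n(\varphi)=\E[\varphi(\hbv_n)\mid\cF_0].
\]

Call a random operator \emph{predictable at time $n$} if it is a function of the noises $\xi_{\ell ji}$ and the data up to time $n-1$. By induction on $n$, the operators $\bC_n$ and $C_n^j$ are predictable at time $n$. Let $T$ be such an operator, Hilbert--Schmidt from $\cH$ into a separable Hilbert space. It is independent of $\zeta_n$ and of $\eta_n$, so H\"older's inequality and Lemma~\ref{lem:white} give
\begin{equation}\label{eq:key}
\|TH^*\tilde y_n\|_p\lesssim\|T\|_{2p}\|H^*g_n\|_{2p}+\|H\|\,\|T\|_p\lesssim\|T\|_{2p}.
\end{equation}
This bound does not involve $m$. It is the reason for estimating covariances in the Hilbert--Schmidt norm.

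\begin{proposition}\label{prop:reg}
Under Assumptions~\ref{ass:model} and~\ref{ass:data}, the norms $\|\bv_n\|_{p,V}$, $\|\hbv_n\|_{p,V}$ and $\|\bC_n\|_p$ are finite for all $n\ge1$ and $p\ge2$. They are bounded in terms of $n$, $p$, $\|H\|$ and the constants in those assumptions.
\end{proposition}

\begin{proof}
Suppose that $\hbv_{n-1}$ has moments of all orders in $V$, as it does for $n=1$. Since $\omega_n$ is independent of $\hbv_{n-1}$, Assumption~\ref{ass:model}(ii) gives the same for $\bv_n$. With $w=\bv_n-\E[\bv_n\mid\cF_0]$, the Hilbert--Schmidt norm of $\bC_n:\cH\to V$ is at most $\E[\|w\|_V\|w\|\mid\cF_0]$, so it too has all moments. By \eqref{eq:key}, so does $\bC_nH^*\tilde y_n$, in $V$. Now $\hbv_n=(I+\bC_nA)^{-1}(\bv_n+\bC_nH^*\tilde y_n)$ has all moments in $\cH$, by \eqref{eq:resolvent}. The identity $\hbv_n=\bv_n+\bC_nH^*\tilde y_n-\bC_nA\hbv_n$ upgrades them to moments in $V$.
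\end{proof}

\section{Theoretical Results}\label{sec:theory}

We first specify the observables and the rates of the discretization.

\begin{definition}
A function $\varphi:\cH\to\mathbb R$ is \emph{admissible} if there are $c_\varphi$ and $r\ge0$ such that $|\varphi(0)|\le c_\varphi$ and
\[
|\varphi(u)-\varphi(v)|\le c_\varphi(1+\|u\|+\|v\|)^r\|u-v\|\qquad\text{for all }u,v\in\cH .
\]
\end{definition}

\begin{assumption}\label{ass:rates}
Let $h_\ell\eqsim N_\ell^{-1/d}$. There are $\beta>0$ and $\gamma\ge1$ such that, for all $\ell\ge0$ and $p\ge2$:
\begin{itemize}
\item[(i)] $\|\Psi^\ell(u)-\Psi(u)\|_p\le c_p(1+\|u\|_V)^qh_\ell^{\beta/2}$ for deterministic $u\in V$;
\item[(ii)] $\|(I-P_\ell)u_0\|_p\le c_ph_\ell^{\beta/2}$;
\item[(iii)] it costs $O(N_\ell^\gamma)$ to draw $P_\ell u_0$, and to draw $\omega$ and evaluate $\Psi^\ell(\cdot,\omega)$ and $\Psi^{\ell-1}(\cdot,\omega)$ at given points of $\cH_\ell$ and $\cH_{\ell-1}$;
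\item[(iv)] it costs $O(N_\ell^\gamma)$ to apply $A_\ell$ to a vector, and to draw $P_\ell H^*\eta\sim N(0,A_\ell)$.
\end{itemize}
\end{assumption}

We run the filter with this $\gamma$ and with $b=\beta/d$, so that $\delta_\ell\eqsim h_\ell^{\beta/2}$. The data enter only through the vector $P_LH^*y_n$, which is taken as the input at time $n$.

\begin{remark}\label{rem:obs}
The hypotheses of \cite{CHLNT} imply Assumption~\ref{ass:model} and Assumption~\ref{ass:rates}(i)--(iii), with $V=\cH$ and $q=1$. Condition (iv) replaces $m\ll N_0$. It holds in each of the following cases.
\begin{itemize}
\item[(a)] The number $m$ is fixed and $H$ is arbitrary. The constant in (iv) is then proportional to $m$.
\item[(b)] The operator $A$ is diagonal in the basis $\{\phi_k\}$. Examples are $H=I$, and a convolution observed in stationary noise when the basis is trigonometric.
\item[(c)] The spaces $\cH_\ell$ consist of the piecewise constant functions on nested dyadic grids, and $H$ is multiplication by a bounded function; see Section~\ref{sec:example}.
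\item[(d)] The operator $H$ is arbitrary, $\gamma\ge2$, and a lower triangular factor of $A_L$ has been computed once and for all. Its leading blocks are factors of the $A_\ell$.
\end{itemize}
For an unstructured $H$ and a solver with $\gamma<2$, one can apply the theorem below with $\gamma=2$. If $\beta\ne2d$, the cost per step is then $O(\eps^{-2}+N_L^2)$, and the second term is the price of a single product with the dense matrix $A_L$.
\end{remark}

\begin{theorem}[MLEnKF accuracy and cost for any number of observations]\label{thm:main}
Let $1\le m\le\infty$, and suppose that Assumptions~\ref{ass:model}, \ref{ass:data} and~\ref{ass:rates} hold. For $0<\eps<1/2$, run the filter of Section~\ref{sec:ml} with $L=\lceil2d\log_\kappa(\eps^{-1})/\beta\rceil$. Then, for every $n\ge1$, $p\ge2$ and admissible $\varphi$,
\begin{equation}\label{eq:error}
\|\hat\mu_n^{\rm ML}(\varphi)-\hat{\bar\mu}_n(\varphi)\|_p\le c\,\eps .
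\end{equation}
The initialization and each assimilation step cost at most
\begin{equation}\label{eq:cost}
c'\begin{cases}
\eps^{-2},&\beta>d\gamma,\\
\eps^{-2}|\log\eps|^2,&\beta=d\gamma,\\
\eps^{-2d\gamma/\beta},&\beta<d\gamma .
\end{cases}
\end{equation}
The constant $c$ depends only on $n$, $p$, $c_\varphi$, $r$, $\|H\|$, the hierarchy, and the constants in Assumptions~\ref{ass:model}, \ref{ass:data} and~\ref{ass:rates}(i)--(ii). The constant $c'$ depends only on the hierarchy and the constants in Assumption~\ref{ass:rates}(iii)--(iv). Neither depends otherwise on $m$.
\end{theorem}

Here ``the hierarchy'' means $\kappa,d,\beta,\gamma$ and the constants in $N_\ell\eqsim\kappa^\ell$ and $h_\ell\eqsim N_\ell^{-1/d}$. In the lemmas below the assumptions of the theorem are in force. Implied constants have the same dependence as $c$, and never depend on a level or a stage.

The proof is an induction on $n$, in which every level is compared directly with the mean-field particle. It rests on the following conditional independence. Let $\cF_\ell$ be generated by the data and by the noises of stages $0,\dots,\ell-1$, and write $\E_\ell=\E[\,\cdot\mid\cF_\ell]$ and $\Cov_\ell=\Cov[\,\cdot\mid\cF_\ell]$.

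\begin{lemma}[Conditional independence]\label{lem:indep}
For all $n$ and $\ell$, the operator $C_n^\ell$ is $\cF_\ell$-measurable. Given $\cF_\ell$, the pairs in stage $\ell$ are independent, and each pair on levels $j$ and $j-1$ has the same conditional law as the pair driven by $\xi$. Moreover, $\Cov_\ell[\bv_n]=\bC_n$ and $\E_\ell[\varphi(\hbv_n)]=\hat{\bar\mu}_n(\varphi)$.
\end{lemma}

\begin{proof}
By \eqref{eq:Q}--\eqref{eq:iteration}, a level $j$ particle is a fixed measurable function of its own noise, the data, and the operators $C_s^i$ with $i\le j$. Suppose that $C_s^i$ is $\cF_\ell$-measurable for all $i\le\ell$ and all $s$, which is true for $\ell=0$. Then each particle of stage $\ell$ is a function of its own noise and of $\cF_\ell$-measurable variables. Hence $C_s^{\ell+1}$ is $\cF_{\ell+1}$-measurable, and the first claim follows by induction. The second follows because $\xi$ and the noises of stage $\ell$ are i.i.d.\ and independent of $\cF_\ell$. The last holds because $\bv_n$ and $\hbv_n$ are functions of $\xi$ and the data alone.
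\end{proof}

\begin{lemma}[Prediction error]\label{lem:pred}
Suppose that $\|\hv_{n-1}^j-\hbv_{n-1}\|_p\lesssim\delta_j$ for all $j\ge0$ and $p\ge2$. Then
\begin{equation}\label{eq:pred}
\|v_n^j-\bv_n\|_p\lesssim\delta_j\qquad\text{for all }j\ge0,\ p\ge2 .
\end{equation}
\end{lemma}

\begin{proof}
Insert $\Psi^j(\hbv_{n-1},\omega_n)$ between $v_n^j$ and $\bv_n$. The variable $\omega_n$ is independent of $(\hv_{n-1}^j,\hbv_{n-1})$. Conditioning on this pair and using Assumptions~\ref{ass:model}(i) and~\ref{ass:rates}(i), we find
\[
\|v_n^j-\bv_n\|_p\lesssim\big\|(1+\|\hv_{n-1}^j\|+\|\hbv_{n-1}\|)^q\big\|_{2p}\,\|\hv_{n-1}^j-\hbv_{n-1}\|_{2p}
+\delta_j\big\|(1+\|\hbv_{n-1}\|_V)^q\big\|_p .
\]
By the hypothesis and Proposition~\ref{prop:reg}, the moments of $\hv_{n-1}^j$ are bounded uniformly in $j$. This proves \eqref{eq:pred}.
\end{proof}

\begin{lemma}[Covariance error]\label{lem:cov}
If \eqref{eq:pred} holds at time $n$, then
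\begin{equation}\label{eq:coverr}
\|C_n^\ell-\bC_n\|_p\lesssim\delta_\ell\qquad\text{for all }\ell\ge0,\ p\ge2 .
\end{equation}
\end{lemma}

\begin{proof}
For $C_n^0=0$ this is Proposition~\ref{prop:reg}. Since $\delta_\ell\eqsim\delta_{\ell+1}$, it suffices to show that $\|C_n^{\ell+1}-\bC_n\|_p\lesssim\delta_\ell$. We use the notation of \eqref{eq:cov}.

\emph{Bias.} We have $Y_{ji}=\sum_{k\le j}\Pi_kY_{ji}$ and
\[
\tfrac12(X_{ji}\otimes Y_{ji}+Y_{ji}\otimes X_{ji})=w_{ji}\otimes w_{ji}-w'_{ji}\otimes w'_{ji}.
\]
By Lemma~\ref{lem:indep}, $\E_\ell[w_{ji}\otimes w_{ji}]=\Cov_\ell[v_n^j]$ and $\E_\ell[w'_{ji}\otimes w'_{ji}]=\Cov_\ell[v_n^{j-1}]$. Also, $\E_\ell[X_{ji}\otimes\Pi_kY_{ji}]$ does not depend on $i$. The sum over $j$ therefore telescopes to $\E_\ell[C_n^{\ell+1}]=\Cov_\ell[v_n^\ell]$, and
\[
\E_\ell[C_n^{\ell+1}]-\bC_n=\Cov_\ell[v_n^\ell-\bv_n,v_n^\ell]+\Cov_\ell[\bv_n,v_n^\ell-\bv_n].
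\]
The Cauchy--Schwarz and Jensen inequalities give $\|\Cov_\ell[X,Y]\|_p\le\|X\|_{2p}\|Y\|_{2p}$. By \eqref{eq:pred}, the bias is $O(\delta_\ell)$ in $L^p$.

\emph{Fluctuation.} We claim that, for all $p\ge2$,
\begin{equation}\label{eq:XY}
\|X_{ji}\|_p\lesssim\delta_j,\qquad\|\Pi_kY_{ji}\|_p\lesssim\delta_k\quad(k\le j).
\end{equation}
By Lemma~\ref{lem:indep}, it is enough to bound $v_n^j-v_n^{j-1}$, $\Pi_kv_n^j$ and $\Pi_kv_n^{j-1}$. The first bound, and the second for $k=0$, are immediate from \eqref{eq:pred} and Proposition~\ref{prop:reg}. If $1\le k\le j$ and $s\in\{j-1,j\}$, then $\Pi_kv_n^{k-1}=0$ and $s\ge k-1$. Hence $\|\Pi_kv_n^s\|_p\le\|v_n^s-v_n^{k-1}\|_p\lesssim\delta_{k-1}\lesssim\delta_k$, which proves \eqref{eq:XY}.

Write $U=\sum_{j\le\ell}\sum_{i\le M_{\ell j}}G_{ji}$, where
\[
G_{ji}=\sum_{k=0}^j\frac{\mathbf 1_{\{i\le M_{\ell jk}\}}}{M_{\ell jk}}\,X_{ji}\otimes\Pi_kY_{ji}.
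\]
The $G_{ji}$ are independent given $\cF_\ell$. The terms of $G_{ji}$ are orthogonal in the Hilbert--Schmidt inner product. Minkowski's inequality in $L^{p/2}$, H\"older's inequality and \eqref{eq:XY} thus give
\[
\|G_{ji}\|_p^2\le\sum_{k=0}^j\frac{\mathbf 1_{\{i\le M_{\ell jk}\}}}{M_{\ell jk}^2}\|X_{ji}\|_{2p}^2\|\Pi_kY_{ji}\|_{2p}^2
\lesssim\sum_{k=0}^j\frac{\mathbf 1_{\{i\le M_{\ell jk}\}}}{M_{\ell jk}^2}\,\delta_j^2\delta_k^2 .
\]
By Lemma~\ref{lem:mz} and \eqref{eq:Mbounds},
\[
\|C_n^{\ell+1}-\E_\ell[C_n^{\ell+1}]\|_p^2\le\|U-\E_\ell[U]\|_p^2\lesssim\sum_{j=0}^\ell\sum_{k=0}^j\frac{\delta_j^2\delta_k^2}{M_{\ell jk}}\lesssim\delta_\ell^2 .\qedhere
\]
\end{proof}

The next lemma explains the choice of $\lfloor j/3\rfloor$ and of three iterations. Level $\lfloor j/3\rfloor$ is coarse enough for dense linear algebra, and fine enough that each iteration reduces the error by a factor of order $\delta_j^{1/3}$.

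\begin{lemma}[Update error]\label{lem:upd}
If \eqref{eq:pred} and \eqref{eq:coverr} hold at time $n$, then
\begin{equation}\label{eq:upd}
\|\hv_n^j-\hbv_n\|_p\lesssim\delta_j\qquad\text{for all }j\ge0,\ p\ge2 .
\end{equation}
\end{lemma}

\begin{proof}
Abbreviate $C=C_n^j$, $D=D_n^j$ and $Q=Q_n^j$, and let $e^{(t)}=x^{(t)}-\hbv_n$. By the last equation of \eqref{eq:mf}, the bracket in \eqref{eq:iteration} equals $z-(I+CA)e^{(t)}$, where
\[
z=(v_n^j-\bv_n)+(C-\bC_n)H^*\tilde y_n-(C-\bC_n)A\hbv_n .
\]
Consequently $e^{(t+1)}=Be^{(t)}+Qz$, with $B=I-Q(I+CA)=Q(D-C)A$, and
\begin{equation}\label{eq:threesteps}
\hv_n^j-\hbv_n=B^3(v_n^j-\hbv_n)+(I+B+B^2)Qz .
\end{equation}

We bound the factors for every $p\ge2$. The operator $C-\bC_n$ is predictable at time $n$. Hence \eqref{eq:key}, \eqref{eq:pred}, \eqref{eq:coverr} and Proposition~\ref{prop:reg} give $\|z\|_p\lesssim\delta_j$. By \eqref{eq:pospart} and \eqref{eq:coverr},
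\[
\|D-\bC_n\|_p\le\|C_n^{\lfloor j/3\rfloor}-\bC_n\|_p\lesssim\delta_{\lfloor j/3\rfloor}\lesssim\delta_j^{1/3}.
\]
By \eqref{eq:resolvent}, the moments of $\|Q\|\le1+\|H\|^2\|D\|$ are therefore bounded uniformly in $j$. It follows that
\[
\|B\|_p\le\|H\|^2\,\big\|\,\|Q\|\,\big\|_{2p}\big(\|D-\bC_n\|_{2p}+\|C-\bC_n\|_{2p}\big)\lesssim\delta_j^{1/3}.
\]
The first term of \eqref{eq:threesteps} has $L^p$ norm at most $\|B\|_{6p}^3\|v_n^j-\hbv_n\|_{2p}\lesssim\delta_j$. By H\"older's inequality, the second has $L^p$ norm $O(\|z\|_{2p})=O(\delta_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{ass:rates}(ii) is \eqref{eq:upd} for $n=0$. Lemmas~\ref{lem:pred}, \ref{lem:cov} and~\ref{lem:upd} carry \eqref{eq:upd} from time $n-1$ to time $n$, so it holds for all $n$. Together with Proposition~\ref{prop:reg} and H\"older's inequality, it gives
\[
\|\varphi(\hv_n^j)-\varphi(\hbv_n)\|_p\lesssim\delta_j,\qquad\|\varphi(\hbv_n)\|_p\lesssim1 .
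\]
By Lemma~\ref{lem:indep}, the level $j$ differences in \eqref{eq:output} therefore have $L^p$ norm $O(\delta_j)$. The same lemma shows that all these differences are independent given $\cF_L$, and that $\E_L[\hat\mu_n^{\rm ML}(\varphi)]=\E_L[\varphi(\hv_n^L)]$. Lemma~\ref{lem:mz} and \eqref{eq:Mbounds} now yield
\begin{align*}
\|\hat\mu_n^{\rm ML}(\varphi)-\hat{\bar\mu}_n(\varphi)\|_p
&\le\|\hat\mu_n^{\rm ML}(\varphi)-\E_L[\hat\mu_n^{\rm ML}(\varphi)]\|_p+\|\E_L[\varphi(\hv_n^L)-\varphi(\hbv_n)]\|_p\\
&\lesssim\Big(\sum_{j=0}^L\frac{\delta_j^2}{M_{Lj}}\Big)^{1/2}+\delta_L\lesssim\delta_L\le\eps .
\end{align*}

For the cost, Assumption~\ref{ass:rates}(iii)--(iv) and Proposition~\ref{prop:updcost} show that a pair on levels $j$ and $j-1$ is initialized, predicted and updated in $O(N_j^\gamma)$ operations. By \eqref{eq:Mbounds}, all the pairs of stage $\ell$ cost $O(W_\ell)$, and so does the set-up for level $\ell$. By Proposition~\ref{prop:covcost}, $C_n^{\ell+1}$ also costs $O(W_\ell)$. Since $Z_\ell$ is increasing, one step costs at most a multiple of
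\[
\sum_{\ell=0}^LW_\ell\le Z_L^2\sum_{\ell=0}^L\kappa^{b\ell}\lesssim\eps^{-2}Z_L^2 .
\]
Finally, $Z_L$ is bounded if $b>\gamma$, it equals $L+1$ if $b=\gamma$, and $Z_L^2\eqsim\kappa^{(\gamma-b)L}\eqsim\eps^{2-2\gamma/b}$ if $b<\gamma$. This is \eqref{eq:cost}.
\end{proof}

\begin{remark}
Strassen's algorithm is needed only when $\beta=d$ and $\gamma=1$. For $b=1$ and classical multiplication, \eqref{eq:assembly} is $O((1+\ell)^3\sum_jM_{\ell j}N_j)$. This is still $O(W_\ell)$ if $\gamma>1$. If $\gamma=1$, it enlarges \eqref{eq:cost} by at most a factor $|\log\eps|^3$.
\end{remark}

We end the section with two lower bounds. The first shows that \eqref{eq:cost} is sharp. It is a routine two-point argument \cite[Chapter~2]{Tsybakov}, included for completeness; see \cite{CDMR} for lower bounds for multilevel quadrature. The second shows that one cannot in general return to small $m$ by coarsening the data.

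\begin{proposition}[Lower bounds]\label{prop:lower}
Let $b=\beta/d>0$, $\gamma\ge1$ and $0<\eps<1/2$.
\begin{itemize}
\item[(i)] Consider algorithms that can draw samples $\omega$ without seeing them, and that learn about the model only by evaluating $\Psi^\ell(u,\omega)$, at the price $\kappa^{\gamma\ell}$, for adaptively chosen $\ell$, $u$ and samples $\omega$. There is a family of models satisfying the assumptions with common constants, and a linear $\varphi$, with the following property. Any such algorithm that estimates $\hat{\bar\mu}_1(\varphi)$ with $L^2$ error at most $\eps$ for every model in the family has worst-case expected cost at least a constant multiple of \eqref{eq:cost}.
\item[(ii)] There are a model satisfying the assumptions with $H=I$, and a linear $\varphi$, for which any estimator of $\hat{\bar\mu}_1(\varphi)$ that uses only the first $m'\ge1$ coordinates of $y_1$ has $L^2$ error $\gtrsim(m')^{-b/2}$. Accuracy $\eps$ thus requires $m'\gtrsim\eps^{-2/b}\eqsim N_L$.
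\end{itemize}
\end{proposition}

\begin{proof}
(i) Take $H=0$, $u_0=0$ and $\varphi=\langle\phi_1,\cdot\rangle$. For $\vartheta\in[0,1]^{\mathbb N_0}$, let $\omega=(\chi_j)_{j\ge0}$ have independent entries $\chi_j\sim N(\vartheta_j,1)$, and set
\[
\Psi^\ell(u,\omega)=\phi_1\sum_{j\le\ell}\delta_j\chi_j,\qquad\Psi(u,\omega)=\phi_1\sum_{j\ge0}\delta_j\chi_j .
\]
The assumptions hold uniformly in $\vartheta$, and the target is $\sum_j\delta_j\vartheta_j$.

We may let an evaluation on level $\ell$ reveal all of $\chi_0,\dots,\chi_\ell$. Let $n_j$ be the expected number of samples whose entry $\chi_j$ is revealed when $\vartheta=0$. Let $W$ be the worst-case expected cost, which we may assume finite, and put $W'=\max\{W,1\}/(1-\kappa^{-\gamma})$. Then $\sum_jn_j\kappa^{\gamma j}\le W'$. Let $J$ be the largest integer with $\kappa^{\gamma J}\le W'$. Choose $\vartheta_j=(\kappa^{\gamma j}/W')^{1/2}$ for $j\le J$, and $\vartheta_j=0$ for $j>J$.

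By the chain rule, the relative entropy of the law of a run under $0$ with respect to its law under $\vartheta$ is $\frac12\sum_jn_j\vartheta_j^2\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. The two targets differ by $\Delta=Z_J/\sqrt{W'}$. For one of the two models the error is therefore at least $\Delta/2$ with probability at least $\frac14$. Hence $\eps\ge\Delta/4$, that is,
\[
W'\ge\frac{Z_J^2}{16\eps^2}.
\]
Since $Z_J\ge1$, we always have $W'\gtrsim\eps^{-2}$. If $b=\gamma$, then $Z_J=J+1\gtrsim\log W'\gtrsim|\log\eps|$. If $b<\gamma$, then $Z_J^2\gtrsim(W')^{1-b/\gamma}$, so $W'\gtrsim\eps^{-2\gamma/b}$. This proves the claim for small $\eps$, for which $W'\eqsim W$. For the remaining $\eps$, multiply the models by a large fixed constant, which replaces $\eps$ by a small multiple of $\eps$ in the argument.

(ii) Let $f=\sum_kf_k\phi_k$, with $f_k$ proportional to $k^{-(1+b)/2}$ and $\|f\|=1$. Take $u_0=0$, $\Psi(u,\omega)=\omega f$ with $\omega\sim N(0,1)$, $\Psi^\ell=P_\ell\Psi$, $e_k=\phi_k$ and $\varphi=\langle f,\cdot\rangle$. Let the data be generated by the model. The assumptions hold because $\|(I-P_\ell)f\|^2\eqsim N_\ell^{-b}$. We have $\bC_1=f\otimes f$, so $\hat{\bar\mu}_1(\varphi)=\frac12\sum_kf_ky_1^k$, where $y_1^k$ is the $k$th coordinate of $y_1$. This sum contains the centered term $\frac12\sum_{k>m'}f_k\zeta_1^k$, which is independent of the rest of the sum and of the estimator. Its variance is of order $(m')^{-b}$.
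\end{proof}

\section{A concrete example}\label{sec:example}

Let $\cH=V=L^2(0,1)$ with the Haar basis. Then $\cH_\ell$ consists of the functions that are constant on the $N_\ell=2^\ell$ dyadic cells of length $h_\ell=2^{-\ell}$. Cell values and Haar coefficients are converted into each other in $O(N_\ell)$ operations. Consider the stochastic integro-difference model
\[
\Psi(u,\omega)=S(f\circ u)+\omega,\qquad(Sg)(x)=\int_0^1e^{-|x-z|}g(z)\,dz,\qquad\Psi^\ell=P_\ell\Psi .
\]
Here $f:\mathbb R\to\mathbb R$ is Lipschitz, and $\omega$ and $u_0$ are independent Brownian paths on $[0,1]$. The observation operator is $Hu=\chi u$, with $\chi\in L^\infty(0,1)$ and $\cY=L^2(0,1)$. Thus $m=\infty$. The function $\chi$ describes the local quality of an image, and vanishes where the field is hidden.

Assumption~\ref{ass:model} holds because $\|S\|\le1$. Since $\|(Sg)'\|\le\|g\|$, Poincar\'e's inequality on each cell gives $\|(I-P_\ell)Sg\|\le h_\ell\|g\|$. A direct computation gives $\E\|(I-P_\ell)\omega\|^2=h_\ell/6$, and the higher moments of this Gaussian vector are of the corresponding order. So Assumption~\ref{ass:rates}(i)--(ii) holds with $\beta=d=1$.

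For $u\in\cH_\ell$, the function $f\circ u$ lies in $\cH_\ell$. In the cell basis, the matrix of $P_\ell SP_\ell$ is constant on the diagonal and proportional to $e^{-|i-i'|h_\ell}$ off it. It can be applied by one forward and one backward recursion. The average of $\omega$ over a cell is the mean of its two endpoint values plus an independent $N(0,h_\ell/12)$ variable. Thus $P_\ell\omega$, and with it $P_{\ell-1}\omega$, can be drawn exactly in $O(N_\ell)$ operations. Finally, $A_\ell$ is diagonal in the cell basis, and its entries are the cell averages of $\chi^2$, which we take as given. Conditions (iii) and (iv) therefore hold with $\gamma=1$.

Theorem~\ref{thm:main} gives error $O(\eps)$ at cost $O(\eps^{-2}|\log\eps|^2)$ per step. Up to the logarithm, this is the cost of writing down one field at the finest resolution, since $N_L\eqsim\eps^{-2}$. With one pixel for each cell of that resolution, the count \eqref{eq:oldcount} is of order $\eps^{-6}$.

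\section{Conclusion}\label{sec:conclusion}

The mean-field EnKF can be approximated at the cost of one MLMC expectation even when the observations are themselves a spatial field. The covariance is held in a form of linear size, each level uses it only to its own accuracy, and three two-grid iterations take the place of the Kalman gain.

The result is asymptotic in $\eps$ for a fixed number of steps. Our proof gives constants that may grow very quickly with $n$ and $\|H\|$, and we have not tested the method numerically. It would be of interest to obtain bounds uniform in time for stable filters, and to treat observations for which $H^*H$ is unbounded.

\appendix

\section{Marcinkiewicz--Zygmund inequalities for Hilbert spaces}

We use the following inequality; see \cite[Proposition~2.1]{Woy}. For $p\ge2$ there is a constant $K_p$ such that, for independent centered $G_1,\dots,G_M\in L^p$ with values in any separable Hilbert space $\cK$,
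\begin{equation}\label{eq:mz}
\E\Big\|\sum_iG_i\Big\|_\cK^p\le K_p^p\,\E\Big(\sum_i\|G_i\|_\cK^2\Big)^{p/2}.
\end{equation}

\begin{lemma}\label{lem:mz}
Let $p\ge2$, and let $G_1,\dots,G_M\in L^p(\Omega;\cK)$ be independent given a $\sigma$-algebra $\cF$. Then
\[
\Big\|\sum_i\big(G_i-\E[G_i\mid\cF]\big)\Big\|_p\le2K_p\Big(\sum_i\|G_i\|_p^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:mz} under the conditional law and take expectations. Then use Minkowski's inequality in $L^{p/2}$ and the bound $\|G_i-\E[G_i\mid\cF]\|_p\le2\|G_i\|_p$.
\end{proof}

\begin{lemma}\label{lem:white}
Let $\eta$ be a white noise on $\cY$, and let $T:\cY\to\cK$ be a random Hilbert--Schmidt operator independent of $\eta$. Then $T\eta=\sum_k\eta^kTe_k$ converges almost surely, and $\|T\eta\|_p\le K_p\|\eta^1\|_p\|T\|_p$ for $p\ge2$.
\end{lemma}

\begin{proof}
Condition on $T$. The partial sums form a martingale. By \eqref{eq:mz} and Minkowski's inequality, their conditional $L^p$ norms are at most $K_p\|\eta^1\|_p|T|_\HS$. They therefore converge almost surely, and by Fatou's lemma the limit obeys the same bound. Raise this bound to the power $p$ and average over $T$.
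\end{proof}

\begin{thebibliography}{99}

\bibitem{Atkinson} K.~Atkinson. Iterative variants of the Nystr\"om method for the numerical solution of integral equations. \emph{Numer. Math.}, 22:17--31, 1973.

\bibitem{BSZ} A.~Barth, C.~Schwab, and N.~Zollinger. Multi-level Monte Carlo finite element method for elliptic PDEs with stochastic coefficients. \emph{Numer. Math.}, 119:123--161, 2011.

\bibitem{BIS} A.~Bouillon, T.~Ingelaere, and G.~Samaey. Single-ensemble multilevel Monte Carlo for discrete ensemble Kalman methods. arXiv:2405.10146, 2024.

\bibitem{Burgers} G.~Burgers, P.~J. van Leeuwen, and G.~Evensen. Analysis scheme in the ensemble Kalman filter. \emph{Mon. Weather Rev.}, 126:1719--1724, 1998.

\bibitem{CHLNT} A.~Chernov, H.~Hoel, K.~J.~H. Law, F.~Nobile, and R.~Tempone. Multilevel ensemble Kalman filtering for spatially extended models. arXiv:1608.08558, 2016.

\bibitem{CHLNT2} A.~Chernov, H.~Hoel, K.~J.~H. Law, F.~Nobile, and R.~Tempone. Multilevel ensemble Kalman filtering for spatio-temporal processes. \emph{Numer. Math.}, 147:71--125, 2021. arXiv:1710.07282.

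\bibitem{CS} A.~Chernov and E.~M. Schetzke. A simple, bias-free approximation of covariance functions by the multilevel Monte Carlo method having nearly optimal complexity. \emph{SIAM/ASA J. Uncertain. Quantif.}, 11, 2023.

\bibitem{CDMR} J.~Creutzig, S.~Dereich, T.~M\"uller-Gronbach, and K.~Ritter. Infinite-dimensional quadrature and approximation of distributions. \emph{Found. Comput. Math.}, 9:391--429, 2009.

\bibitem{Dolz} J.~D\"olz. Data sparse multilevel covariance estimation in optimal complexity. arXiv:2301.11992, 2023.

\bibitem{Evensen} G.~Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. \emph{J. Geophys. Res.}, 99(C5):10143--10162, 1994.

\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56:607--617, 2008.

\bibitem{HNT} A.-L. Haji-Ali, F.~Nobile, and R.~Tempone. Multi-index Monte Carlo: when sparsity meets sampling. \emph{Numer. Math.}, 132:767--806, 2016.

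\bibitem{HHKS} H.~Harbrecht, L.~Herrmann, K.~Kirchner, and C.~Schwab. Multilevel approximation of Gaussian random fields: covariance compression, estimation and spatial prediction. arXiv:2103.04424, 2021.

\bibitem{Heinrich} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, pages 58--67. Springer, 2001.

\bibitem{HLT} H.~Hoel, K.~J.~H. Law, and R.~Tempone. Multilevel ensemble Kalman filtering. \emph{SIAM J. Numer. Anal.}, 54:1813--1839, 2016.

\bibitem{HST1} H.~Hoel, G.~Shaimerdenova, and R.~Tempone. Multilevel ensemble Kalman filtering based on a sample average of independent EnKF estimators. arXiv:2002.00480, 2020.

\bibitem{HST2} H.~Hoel, G.~Shaimerdenova, and R.~Tempone. Multi-index ensemble Kalman filtering. \emph{J. Comput. Phys.}, 470, 2022.

\bibitem{HM} P.~L. Houtekamer and H.~L. Mitchell. Data assimilation using an ensemble Kalman filter technique. \emph{Mon. Weather Rev.}, 126:796--811, 1998.

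\bibitem{HKN} M.~Hutzenthaler, T.~Kruse, and T.~A. Nguyen. Multilevel Picard approximations for McKean--Vlasov stochastic differential equations. \emph{J. Math. Anal. Appl.}, 507, 2022.

\bibitem{Kalman} R.~E. Kalman. A new approach to linear filtering and prediction problems. \emph{J. Basic Eng.}, 82:35--45, 1960.

\bibitem{Kasanicky} I.~Kasanick\'y. \emph{Ensemble Kalman filter on high and infinite dimensional spaces}. Doctoral thesis, Charles University, Prague, 2016.

\bibitem{KM} E.~Kwiatkowski and J.~Mandel. Convergence of the square root ensemble Kalman filter in the large ensemble limit. arXiv:1404.4093, 2014.

\bibitem{LTT} K.~J.~H. Law, H.~Tembine, and R.~Tempone. Deterministic mean-field ensemble Kalman filtering. \emph{SIAM J. Sci. Comput.}, 38:A1251--A1279, 2016.

\bibitem{LMT} F.~Le~Gland, V.~Monbet, and V.-D. Tran. Large sample asymptotics for the ensemble Kalman filter. In \emph{The Oxford Handbook of Nonlinear Filtering}, pages 598--631, 2011.

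\bibitem{MCB} J.~Mandel, L.~Cobb, and J.~D. Beezley. On the convergence of the ensemble Kalman filter. \emph{Appl. Math.}, 56:533--541, 2011.

\bibitem{Ricketson} L.~F. Ricketson. A multilevel Monte Carlo method for a class of McKean--Vlasov processes. arXiv:1508.02299, 2015.

\bibitem{Strassen} V.~Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.}, 13:354--356, 1969.

\bibitem{STT} L.~Szpruch, S.~Tan, and A.~Tse. Iterative multilevel particle approximation for McKean--Vlasov SDEs. arXiv:1706.00907, 2017.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Woy} W.~A. Woyczy\'nski. On Marcinkiewicz--Zygmund laws of large numbers in Banach spaces and related rates of convergence. \emph{Probab. Math. Statist.}, 1:117--131, 1980.

\end{thebibliography}

\end{document}
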